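\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Anchor Sampling\\ with Partial Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only $A$ of $M$ clients take part in each round of federated learning, the server has to work with outdated gradients. The anchor sampling algorithm FedAMD of Wu et al.\ nevertheless reaches accuracy $\epsilon$ on non-convex objectives in $O(M/(A\epsilon))$ rounds. The published proof uses seven lemmas and treats the sequential and constant probability settings separately. We give a short, self-contained proof that covers both settings and the Polyak--\L{}ojasiewicz (PL) case, with the original assumptions, learning rates and batch sizes. The local updates enter only through a relative error bound, and a period of the sequential schedule counts as a single step. All three convergence theorems then follow from one Lyapunov inequality. The same inequality allows a larger learning rate under the PL condition, which improves the dependence on the PL constant from $1/\mu^2$ to $1/\mu$.
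\end{abstract}

\section{Introduction}

In federated learning (FL), a server and $M$ clients train a common model without pooling their data \citep{mcmahan}. Usually only $A$ of the clients are active in a round. If the data are heterogeneous, the gradients of these clients can be far from the gradient of the global objective.

\citet{wu} address this with FedAMD, which gives each active client one of two roles. An \emph{anchor} refreshes its cached gradient using a large batch. A \emph{miner} starts from the average of all cached gradients and makes $K$ local updates using small batches. Their main result is a non-convex rate of $O(M/(AT))$ after $T$ rounds. They state it for periodic anchor rounds (their Theorem 4.6) and for a constant anchor probability (their Theorem 4.8), and they add a linear rate under the PL condition (their Theorem 4.11).

The proofs, however, are long. They expand the local updates into nested sums, track the bias and variance of the cache through these sums, and repeat the calculation for each probability setting. Three observations remove most of this work.

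First, a miner returns the direction it was given, up to a relative error of $1/4$. This statement does not involve the global objective, and nothing else about the local updates is needed. Second, the statement holds from any starting point and survives averaging. The number of miners is therefore irrelevant, and all rounds between two cache refreshes can be merged. Third, the cache average evolves in expectation like a momentum vector. Adding its squared norm to the usual Lyapunov function pays for the miners' error without reducing the learning rate.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
Objective & Probability & Communication rounds & Wu et al. & Here\\
\midrule
Non-convex & Sequential & $\big(1+\frac{2M\tau}{A}\big)\frac{\tau}{\tau-1}\frac1\epsilon$ & Thm.~4.6 & Thm.~\ref{thm:seq}\\
Non-convex & Constant & $\big(\frac1r+\frac{1}{q\sqrt r}\big)\frac1\epsilon$ & Thm.~4.8 & Thm.~\ref{thm:const}\\
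PL & Constant & $\frac1{\mu r}\big(1+\frac1{\mu q}+\frac{\mu r}{q}\big)\log\frac1\epsilon$ & Thm.~4.11 & Thm.~\ref{thm:pl}\\
PL, larger step & Constant & $\frac1\mu\big(\frac1r+\frac{1}{q\sqrt r}\big)\log\frac1\epsilon$ & -- & Thm.~\ref{thm:pl}\\
\bottomrule
\end{tabular}
\caption{Rounds of FedAMD sufficient for accuracy $\epsilon$, with the smoothness constant and initial gap suppressed. Here $\tau$ is the period, $p$ is the anchor probability, $q=Ap/M$ and $r=1-p^A$.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Methodologically}, we reduce the analysis of FedAMD to one lemma on miners, one on anchors, and one Lyapunov inequality shared by both probability settings. The proof uses no earlier convergence result.
\item \textbf{Theoretically}, we recover the three partial-participation theorems of \citet{wu} at their stated parameters and improve the PL rate (Table~\ref{tab}). The argument also avoids two steps of the original proof that need repair.
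\end{itemize}

\section{Related Work}

The closest work is \citet{wu}, which contains the only earlier analysis of FedAMD that we know of. Our proof draws on two further lines of work.

\paragraph{Cached Gradients.}
With one local update and exact gradients, FedAMD is a variant of SAG, whose convex analysis uses a computer-aided Lyapunov function that is quadratic in the stored gradients \citep{sag}. \citet{zhu} give a short high-probability analysis of SAG, including the non-convex case. They bound the maximal delay, which costs a logarithmic factor, and they use exact component gradients without local updates. Our staleness recursion, including the constant $1-\sqrt{1-q}$, comes from the analysis of EF21 \citep{ef21}. That analysis builds on PAGE \citep{page} and was extended to partial participation by \citet{bells}.

\paragraph{Recursive Gradients and Momentum.}
The miners use the SARAH estimator \citep{sarah}, as does BVR-L-SGD \citep{bvr}. Splitting its increments into a drift and a martingale difference is standard. Adding a kinetic energy to the objective is also a standard device, used for the heavy-ball method of \citet{polyak}; see \citet{mai} for a stochastic non-convex example. We apply it to the cache average.

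\section{FedAMD}

This section recalls the algorithm of \citet{wu}.

\paragraph{Problem Formulation.}
The goal is to minimize $F=\frac1M\sum_{m=1}^M F_m$ over $\mathbb{R}^d$, where $F_*=\inf F$ is finite. Client $m$ holds $n\le\infty$ samples. A random batch $\B$ of them gives an unbiased estimate $\nabla f_m(x,\B)$ of $\nabla F_m(x)$, which is exact if the batch size is $n$.

\paragraph{Algorithm Description.}
The server holds a model $\tx_t$ and a cached gradient $v^{(m)}_t$ for each client. Initially, $v_0^{(m)}$ is a gradient at $\tx_0$ computed from a batch of size $b$. In round $t$, the server samples $A$ distinct clients uniformly and sends them $\tx_t$ and $\tg_t=\frac1M\sum_m v_t^{(m)}$. Each of them independently becomes an anchor with probability $p_t$, and a miner otherwise. We call the outcome of these choices the \emph{roles} of the round. The roles of different rounds and all batches are mutually independent.

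\paragraph{Anchor group.}
An anchor $i$ sets $v_{t+1}^{(i)}=\nabla f_i(\tx_t,\B)$ with a new batch of size $b$. All other cached gradients are kept.

\paragraph{Miner group.}
A miner $i$ sets $w_{-1}=w_0=\tx_t$ and $d_0=\tg_t$. For $k=0,\dots,K-1$, it draws a batch $\B_k$ of size $b'$ and computes
\begin{equation}\label{eq:miner}
d_{k+1}=d_k+\nabla f_i(w_k,\B_k)-\nabla f_i(w_{k-1},\B_k),\qquad w_{k+1}=w_k-\eta_l d_{k+1}.
\end{equation}
It returns $w_0-w_K=\eta_lK\bar d$. We call $\bar d=\frac1K\sum_{k=1}^K d_k$ the \emph{direction} of this run.

\paragraph{Server.}
The server obtains $\tx_{t+1}$ by subtracting $\eta_s$ times the mean of the returned vectors from $\tx_t$. If there is no miner, then $\tx_{t+1}=\tx_t$.

\section{Theoretical Analysis}

We use the assumptions of \citet{wu}. Each is required for every client $i$, all $x,y\in\mathbb{R}^d$, and batches $\B$ of any size $s$.

\begin{assumption}[L-smooth]\label{as:smooth}
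$\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Bounded Noise]\label{as:noise}
$\E\|\nabla f_i(x,\B)-\nabla F_i(x)\|^2\le\sigma^2/s$.
\end{assumption}

\begin{assumption}[Average L-smooth]\label{as:avg}
\[
\E\big\|\nabla f_i(x,\B)-\nabla f_i(y,\B)-\nabla F_i(x)+\nabla F_i(y)\big\|^2\le \frac{L_\sigma^2}{s}\|x-y\|^2 .
\]
\end{assumption}

Throughout, $1\le A\le M$, $K\ge1$, $T\ge1$, and the local learning rate obeys the original constraint
\begin{equation}\label{eq:local}
\eta_l\le\min\Big\{\frac1{2\sqrt6\,KL},\ \frac{\sqrt{b'/K}}{4\sqrt3\,L_\sigma}\Big\}.
\end{equation}
This includes the choice $\eta_l=1/(2\sqrt6KL)$ with $K\ge 2L_\sigma^2/(b'L^2)$ in their Theorems 4.8 and 4.11. We write
\[
\Delta=F(\tx_0)-F_*,\qquad N^2=\mathbf 1_{\{b<n\}}\frac{\sigma^2}{Mb}.
\]

\paragraph{Remark.}
As in the proofs of \citet{wu}, an $\epsilon$-approximation means that $\min_{t\le T}\E\|\nabla F(\tx_t)\|^2$, or $\E F(\tx_T)-F_*$ in the PL case, is at most an absolute constant times $\epsilon$. Rescaling $\epsilon$ in the choice of $b$ and $T$ removes the constant. The numerical constants in our theorems are larger than those displayed in their appendix, and we have not optimized them.

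\subsection{Sequential Probability Settings}

Fix an integer $\tau\ge2$. Let $p_t=1$ if $\tau$ divides $t$, and $p_t=0$ otherwise. The following theorem is proved in Appendix~\ref{app:seq}.

\begin{theorem}\label{thm:seq}
Under Assumptions \ref{as:smooth}--\ref{as:avg} and \eqref{eq:local}, let $\eta_s\eta_l\le\frac1{KL}\big(1+\frac{2M\tau}A\big)^{-1}$. Then
\[
\min_{1\le t\le T}\E\|\nabla F(\tx_t)\|^2\le\frac{\tau}{\tau-1}\cdot\frac{192\,\Delta}{\eta_s\eta_lKT}+1500N^2 .
\]
In particular, the largest allowed $\eta_s$ and $b=\min\{\lceil\sigma^2/(M\epsilon)\rceil,n\}$ give an $\epsilon$-approximation after
\[
T=O\Big(\Big(1+\frac{2M\tau}A\Big)\frac\tau{\tau-1}\cdot\frac{L\Delta}\epsilon\Big)\quad\text{rounds.}
\]
\end{theorem}

\subsection{Constant Probability Settings}

Now let $p_t=p\in(0,1)$ for all $t$, and put
\begin{equation}\label{eq:params}
\gamma=\eta_s\eta_lK,\qquad q=Ap/M,\qquad r=1-p^A .
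\end{equation}
Thus $q$ is the probability that a given client is an anchor in a round, and $r$ is the probability that the round has a miner. The proofs are in Appendix~\ref{app:const}.

\begin{theorem}\label{thm:const}
Under Assumptions \ref{as:smooth}--\ref{as:avg} and \eqref{eq:local}, let
\begin{equation}\label{eq:global}
\eta_s\eta_l\le\frac1{KL}\Big(1+\frac{2M}{Ap}\sqrt{1-p^A}\Big)^{-1}.
\end{equation}
Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\tx_t)\|^2\le\frac{96\,\Delta}{\gamma rT}+1500N^2 .
\]
In particular, equality in \eqref{eq:global} and $b=\min\{\lceil\sigma^2/(M\epsilon)\rceil,n\}$ give an $\epsilon$-approximation after
\[
T=O\Big(\Big(\frac1{1-p^A}+\frac M{Ap\sqrt{1-p^A}}\Big)\frac{L\Delta}\epsilon\Big)\quad\text{rounds.}
\]
\end{theorem}

For the linear rate, we leave aside the trivial case of a constant $F$ and add one assumption.

\begin{assumption}[PL Condition]\label{as:pl}
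For some $\mu>0$ and all $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Under the hypotheses of Theorem~\ref{thm:const} and Assumption~\ref{as:pl},
\[
\E F(\tx_T)-F_*\le2\Delta\,e^{-\mu\gamma rT/40}+1250N^2/\mu .
\]
Hence $b=\min\{\lceil\sigma^2/(M\mu\epsilon)\rceil,n\}$ gives an $\epsilon$-approximation after $O\big(\frac1{\mu\gamma r}\log\frac\Delta\epsilon\big)$ rounds. The learning rates of \citet[Theorem 4.11]{wu} satisfy \eqref{eq:global} and yield the third row of Table~\ref{tab}. Equality in \eqref{eq:global} yields the fourth row.
\end{theorem}

Substituting a moderate value of $p$ gives the following rates.

\begin{corollary}
Let $p$ and $1-p^A$ be bounded below by positive constants, as they are for $p=1/2$. With equality in \eqref{eq:global} and the batch sizes above, $O\big(\frac MA\frac{L\Delta}\epsilon\big)$ rounds suffice for non-convex objectives, and $O\big(\frac MA\frac L\mu\log\frac\Delta\epsilon\big)$ rounds suffice under the PL condition.
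\end{corollary}

\paragraph{Comparison with the Original Proof.}
Besides shortening the analysis, we avoid two problematic steps. First, \citet{wu} use $\E\|\tg_t-\E\tg_t\|^2\le N^2$, although their recursion for $\E\tg_t$ also averages over the roles. This omits the variance due to the choice of anchors, which is generally positive even if $N=0$. We instead compare $\tg_t$ with the exact gradients at the points actually cached. Second, the proof of their Theorem 4.8 needs $\frac1{2\gamma}-\frac L2-4\gamma rL^2/q^2\ge0$. At the prescribed learning rate, this expression equals $La(1-2a)/(1+2a)$ with $a=\sqrt r/q$, which is negative for $a>1/2$. Theorem~\ref{thm:const} shows that the prescribed learning rate is nevertheless valid.

\section{Conclusions}

The partial-participation guarantees of FedAMD follow from a single Lyapunov inequality, in which the miners appear only through a relative error. They therefore hold for any local procedure that satisfies the bound of Lemma~\ref{lem:miner}. Our theorems include $A=M$, but we have not revisited the separate full-participation bound for small anchor batches \citep[Theorem 4.4]{wu}.

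\appendix

\section{Useful Lemmas}

Assumptions \ref{as:smooth}--\ref{as:avg} and \eqref{eq:local} hold from now on. For a random vector $X$, write $|X|=(\E\|X\|^2)^{1/2}$. Integrating $\nabla F$ along a segment gives
\begin{equation}\label{eq:smooth}
F(x')-F(x)\le\ip{\nabla F(z)}{x'-x}+\tfrac L2\|x'-x\|^2\qquad\text{for both } z=x \text{ and } z=x'.
\end{equation}
Taking $z=x$ and $x'=x-\nabla F(x)/L$ yields
\begin{equation}\label{eq:gap}
\|\nabla F(x)\|^2\le2L(F(x)-F_*).
\end{equation}

\begin{lemma}[Miners]\label{lem:miner}
A run of \eqref{eq:miner} from any fixed point, with any fixed $d_0=g$, satisfies $|\bar d-g|\le\frac14\|g\|$.
\end{lemma}

\begin{proof}
Put $\alpha=1/(\sqrt{24}K)$ and $\beta=1/\sqrt{48K}$. We have $d_1=g$. For $1\le k<K$, write $d_{k+1}-d_k=a_k+\zeta_k$ with $a_k=\nabla F_i(w_k)-\nabla F_i(w_{k-1})$. Since $w_k-w_{k-1}=-\eta_ld_k$, Assumptions \ref{as:smooth} and \ref{as:avg} and \eqref{eq:local} give
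\[
\|a_k\|\le\alpha\|d_k\|,\qquad \E_{\B_k}\zeta_k=0,\qquad \E_{\B_k}\|\zeta_k\|^2\le\beta^2\|d_k\|^2 .
\]
Hence $|d_{k+1}|^2\le((1+\alpha)^2+\beta^2)|d_k|^2\le e^{2\alpha+\beta^2}|d_k|^2$. It follows that $|d_k|\le e^{1/\sqrt{24}+1/96}\|g\|\le\frac54\|g\|$ for $k\le K$. The $\zeta_k$ are martingale differences and thus orthogonal, so
\[
|d_{k+1}-g|\le\tfrac54\big(k\alpha+\sqrt k\,\beta\big)\|g\|\qquad(0\le k<K).
\]
The mean of $k\alpha+\sqrt k\beta$ over this range is at most $\frac12K\alpha+\frac23\sqrt K\beta=\frac1{2\sqrt{24}}+\frac2{3\sqrt{48}}<\frac15$.
\end{proof}

\begin{lemma}[Anchors]\label{lem:anchor}
Fix a round $t$, and let $y^m$ be the point at which $v_t^{(m)}$ was computed. Then $\big|\tg_t-\frac1M\sum_m\nabla F_m(y^m)\big|\le N$.
\end{lemma}

\begin{proof}
Let $\xi_m=v_t^{(m)}-\nabla F_m(y^m)$, which vanishes if $b=n$. Condition on the roles of all rounds. This fixes which batch produced each $v_t^{(m)}$ and does not change the joint law of the batches. Order the clients by the time of that batch, breaking ties arbitrarily. The batch of client $m$ is independent of $y^m$ and the preceding $\xi_{m'}$ taken together. Given these, $\xi_m$ has mean zero and second moment at most $\sigma^2/b$. The $\xi_m$ are therefore orthogonal, and their mean has second moment at most $\sigma^2/(Mb)$.
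\end{proof}

By induction on $t$, these lemmas also show that all second moments below are finite.

\section{Preliminary for FedAMD}

We group the rounds into \emph{stages} $j=0,1,\dots$. Stage $j$ moves the model from $x_j$ to $x_{j+1}$ and refreshes some cached gradients at a point $z_j\in\{x_j,x_{j+1}\}$.
\begin{itemize}
\item \textbf{Sequential setting.} Stage $j$ consists of rounds $j\tau+1,\dots,(j+1)\tau$, that is, $\tau-1$ miner rounds followed by an anchor round. Anchor rounds, including round $0$, do not move the model. We put
\[
x_j=\tx_{j\tau},\qquad z_j=x_{j+1},\qquad \gamma=(\tau-1)\eta_s\eta_lK,\qquad q=A/M,\qquad r=1 .
\]
\item \textbf{Constant setting.} Stage $j$ is round $j$. We put $x_j=z_j=\tx_j$ and take $\gamma,q,r$ from \eqref{eq:params}.
\end{itemize}
At the start of stage $j$, let $g_j$ be the cache average and $y_j^m$ the point at which the gradient of client $m$ was computed. In both settings, $y_0^m=x_0$ and the following two statements hold.

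\begin{description}
\item[Move.] The stage contains a miner with probability $r$, independently of $(z_j,g_j,y_j^1,\dots,y_j^M)$. In that case $x_{j+1}=x_j-\gamma u_j$, where $u_j$ is the mean direction of all miner runs in the stage. Each of these runs has $d_0=g_j$. Otherwise $x_{j+1}=x_j$.
\item[Refresh.] The indicator $I_j^m$ that client $m$ serves as an anchor has mean $q$ and is independent of $(z_j,y_j^1,\dots,y_j^M)$. We have $y_{j+1}^m=z_j$ if $I_j^m=1$, and $y_{j+1}^m=y_j^m$ otherwise.
\end{description}

Define the noise-free cache average and its errors by
\[
h_j=\frac1M\sum_m\nabla F_m(y_j^m),\qquad e_j^m=\nabla F_m(y_j^m)-\nabla F_m(z_j),\qquad e_j=\frac1M\sum_me_j^m .
\]
We track the optimality gap, the size of $h_j$, and the staleness:
\[
D_j=\E F(x_j)-F_*,\qquad H_j=|h_j|,\qquad S_j=\Big(\frac1M\sum_m|e_j^m|^2\Big)^{1/2}.
\]
Since $\nabla F(z_j)=h_j-e_j$ and $|e_j|\le S_j$,
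\begin{equation}\label{eq:grad}
\E\|\nabla F(z_j)\|^2\le2(H_j^2+S_j^2).
\end{equation}
Let $\theta=1-\sqrt{1-q}\in[q/2,q]$ and $\kappa=\gamma L\sqrt r/\theta$. With $S_{-1}=0$, our Lyapunov function is
\[
\Phi_j=\frac{2D_j}{\gamma r}+\frac{H_j^2}q+\frac43P_j,\qquad
P_j=\begin{cases}(1-\theta)S_{j-1}^2/\theta&\text{(sequential)},\\ S_j^2/\theta&\text{(constant)}.\end{cases}
\]

\begin{lemma}[One stage]\label{lem:stage}
If $\kappa^2\le1-\gamma L$, then $\Phi_0\le4\Delta/(\gamma r)$ and, for all $j\ge0$,
\begin{equation}\label{eq:main}
\Phi_{j+1}\le\Phi_j-\tfrac1{12}(H_j^2+S_j^2)+\tfrac{125}2N^2 .
\end{equation}
Consequently, for all $J\ge1$,
\begin{equation}\label{eq:rate}
\frac1J\sum_{j=0}^{J-1}\E\|\nabla F(z_j)\|^2\le\frac{96\,\Delta}{\gamma rJ}+1500N^2 .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $j$ where possible. Let $\E'$ denote expectation given that stage $j$ contains a miner. By Move, $\E'$ agrees with $\E$ on functions of $g$, $h$ and $e$. Put $U=(\E'\|u\|^2)^{1/2}$ and $W=(\E'\|u-h\|^2)^{1/2}$.

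\emph{Direction.} Condition on $g$ and the roles of the stage. Each run uses batches independent of its starting point, so it obeys the bound of Lemma~\ref{lem:miner}. By convexity, the mean $u$ obeys it too. Hence $\E'\|u-g\|^2\le|g|^2/16$. Lemma~\ref{lem:anchor} gives $|g-h|\le N$, so
\begin{equation}\label{eq:UW}
W\le\tfrac14(H+N)+N=\tfrac14(H+5N),\qquad U\le H+W .
\end{equation}

\emph{Descent.} By Move and \eqref{eq:smooth} at $z_j$,
\begin{equation}\label{eq:D}
\frac2{\gamma r}(D_{j+1}-D_j)\le-2\E'\ip{h-e}{u}+\gamma LU^2 .
\end{equation}
By Refresh, $h_{j+1}=h-\frac1M\sum_mI^me^m$. Expanding the square and using $\|\frac1M\sum_mI^me^m\|^2\le\frac1M\sum_mI^m\|e^m\|^2$ gives
\[
\frac1q(H_{j+1}^2-H_j^2)\le-2\E\ip he+S^2 .
\]
Add these two inequalities. The identity
\[
-2\ip{h-e}u-2\ip he=-\|h\|^2-\|u\|^2+\|u-h\|^2+2\ip e{u-h}
\]
and the Cauchy--Schwarz bound $\E'\ip e{u-h}\le SW$ yield
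\begin{equation}\label{eq:energy}
\frac2{\gamma r}(D_{j+1}-D_j)+\frac1q(H_{j+1}^2-H_j^2)\le-H^2-(1-\gamma L)U^2+(S+W)^2 .
\end{equation}

\emph{Staleness.} By Refresh, $e_{j+1}^m=(1-I^m)e^m+\nabla F_m(z_j)-\nabla F_m(z_{j+1})$. Minkowski's inequality gives $S_{j+1}\le(1-\theta)S_j+L|z_{j+1}-z_j|$, and convexity of the square then gives
\[
S_{j+1}^2\le(1-\theta)S_j^2+L^2|z_{j+1}-z_j|^2/\theta .
\]
This also holds for $j=-1$ with $z_{-1}=x_0$. By Move, $L^2|x_{j+1}-x_j|^2=\theta^2\kappa^2U^2$. In the constant setting, we obtain $S_{j+1}^2\le(1-\theta)S_j^2+\theta\kappa^2U^2$. In the sequential setting, we use the index $j-1$ and obtain $S_j^2\le(1-\theta)S_{j-1}^2+\theta\kappa^2U^2$. Each of these rearranges to
\begin{equation}\label{eq:P}
P_{j+1}-P_j\le\kappa^2U^2-S^2 .
\end{equation}

\emph{Conclusion.} Add $\frac43$ times \eqref{eq:P} to \eqref{eq:energy}. Since $\kappa^2\le1-\gamma L$, the coefficient of $U^2$ is at most $\frac13$. By \eqref{eq:UW},
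\begin{align*}
\Phi_{j+1}-\Phi_j&\le-H^2-\tfrac43S^2+(S+W)^2+\tfrac13(H+W)^2\\
&\le-\tfrac7{12}H^2-\tfrac1{12}S^2+\tfrac{20}3W^2,
\end{align*}
where we used $(a+W)^2\le\frac54a^2+5W^2$ for $a=S$ and $a=H$. Again by \eqref{eq:UW},
\[
\tfrac{20}3W^2\le\tfrac5{12}(H+5N)^2\le\tfrac5{12}\big(\tfrac65H^2+150N^2\big)=\tfrac12H^2+\tfrac{125}2N^2 .
\]
This proves \eqref{eq:main}.

Finally, $P_0=0$, and $H_0^2=\|\nabla F(x_0)\|^2\le2L\Delta$ by \eqref{eq:gap}. Since $\kappa\le1$, we have $\gamma Lr\le\theta\le q$, so $\Phi_0\le4\Delta/(\gamma r)$. Summing \eqref{eq:main} and using $\Phi_J\ge0$ and \eqref{eq:grad} gives \eqref{eq:rate}.
\end{proof}

\section{Proofs under Sequential Probability Settings}\label{app:seq}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Here $\gamma L\le(\tau-1)/(1+2\tau/q)\le q/2$. Since $q/\theta=1+\sqrt{1-q}$,
\[
\kappa^2\le\Big(\frac{1+\sqrt{1-q}}2\Big)^2\le\frac{1+(1-q)}2\le1-\gamma L .
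\]
If $T\ge\tau$, apply \eqref{eq:rate} with $J=\lfloor T/\tau\rfloor\ge T/(2\tau)$. The points $z_j=\tx_{(j+1)\tau}$ with $j<J$ are among $\tx_1,\dots,\tx_T$, so the claim follows. If $T<\tau$, then $\eta_s\eta_lKT\le1/L$, and the claim follows from $\tx_1=\tx_0$ and \eqref{eq:gap}.
\end{proof}

\section{Proofs under Constant Probability Settings}\label{app:const}

\subsection{Proofs for Non-convex Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Condition \eqref{eq:global} says that $2\gamma L\sqrt r/q\le1-\gamma L$. Since $\theta\ge q/2$, we get $\kappa\le1-\gamma L$ and hence $\kappa^2\le1-\gamma L$. Apply \eqref{eq:rate} with $J=T$.
\end{proof}

\subsection{Proofs for PL Condition}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Lemma~\ref{lem:stage} applies as above. By \eqref{eq:gap}, $\mu\le L$, so $\mu\gamma r\le\theta\le q$. Assumption~\ref{as:pl} and \eqref{eq:grad} give $D_j\le(H_j^2+S_j^2)/\mu$. Therefore
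\[
\Phi_j\le\frac{2+4/3}{\mu\gamma r}\,(H_j^2+S_j^2),
\]
and \eqref{eq:main} implies $\Phi_{j+1}\le(1-\mu\gamma r/40)\Phi_j+\frac{125}2N^2$. Iterating, with $\Phi_0\le4\Delta/(\gamma r)$ and $D_T\le\gamma r\Phi_T/2$, proves the bound.

The learning rates of \citet[Theorem 4.11]{wu} amount to
\begin{equation}\label{eq:plstep}
\gamma=\min\Big\{\frac q{\mu r},\ \frac1L\Big(1+\frac{16L}{\mu q}\Big)^{-1}\Big\}.
\end{equation}
This satisfies \eqref{eq:global} because $16L/\mu\ge2\sqrt r$. It gives $\frac1{\mu\gamma r}\le\frac1q+\frac L{\mu r}\big(1+\frac{16L}{\mu q}\big)$, which is the third row of Table~\ref{tab}. Equality in \eqref{eq:global} gives $\frac1{\mu\gamma r}=\frac L\mu\big(\frac1r+\frac2{q\sqrt r}\big)$, which is the fourth.
\end{proof}

\paragraph{Remark.}
For the step \eqref{eq:plstep}, the appendix of \citet{wu} states the explicit contraction factor $1-\mu\gamma r/2$. Our inequalities recover this as well. Here $\gamma L\le q/16$, so $\kappa\le1/8$ and $\mu\gamma r\le\theta/2$. From \eqref{eq:UW} and $H\le U+W$ we get $W\le(U+5N)/3$. Hence
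\[
\E'\|u-\nabla F(x_j)\|^2\le(S+W)^2\le3S^2+\tfrac13U^2+9N^2 .
\]
Put $\Psi_j=2D_j/(\gamma r)+6P_j$. Applying $-2\ip au=\|u-a\|^2-\|a\|^2-\|u\|^2$ in \eqref{eq:D} and adding six times \eqref{eq:P} gives
\[
\Psi_{j+1}-\Psi_j\le-2\mu D_j-3S^2-\big(1-\tfrac1{16}-\tfrac13-\tfrac6{64}\big)U^2+9N^2\le-\mu\gamma r\Psi_j+9N^2 .
\]
Thus $\E F(\tx_T)-F_*\le(1-\mu\gamma r)^T\Delta+9N^2/(2\mu)$.

\end{document}
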